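\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\def\R{\mathbb{R}}
\def\Id{\operatorname{Id}}
\def\Af{\mathfrak{A}}
\def\I{\mathcal{I}}

\title{Universality of $\ell_\infty$ sub-Finsler spheres\\ on free Carnot groups of step three and large rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the Cartan group (rank 2, step 3) with the $\ell_\infty$ norm, the part of the sub-Finsler sphere filled by singular trajectories is known to be semi-algebraic. We prove that in the same step it becomes universal as the rank grows. If the rank of a free Carnot group of step 3 is large enough in terms of $n$, then every compact subset of $[0,1]^n$ is the section of the unit sphere by a plane from a fixed family of parallel $n$-planes. For all but finitely many free Carnot groups of rank at least 2 and step at least 3, no algorithm decides whether a rational point lies in the $\ell_\infty$ unit ball. In sufficiently large step, universality holds in every rank at least 2 and for every norm that is not strictly convex, with polynomially parametrized surfaces in place of planes.
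\end{abstract}

\section{Introduction}

By a theorem of Pansu \cite{pansu}, large balls in a finitely generated nilpotent group converge after rescaling to the unit ball of a sub-Finsler metric on a Carnot group. The norm of this metric is a rational polytope, so the limit ball is determined by finitely many integers. One would like to describe this ball in finite terms as well. The natural way is to bound the number of arcs of minimizers, and then to obtain the sphere from finitely many polynomial maps, see \cite{BLD,BBLDS,ALS1}.

In step 2 this works. Stoll \cite{stoll} showed that minimizers with a bounded number of straight arcs reach every point. Hence the sphere is semi-algebraic, and Tarski's algorithm decides whether a given rational point belongs to it. In step 3, Ardentov, Le Donne and Sachkov \cite{ALS1} treated the $\ell_\infty$ norm on the Cartan group. They computed the attainable set of singular trajectories, which is the flat part of the sphere. They proved that it is semi-algebraic and that each of its points is reached with at most 4 switchings. In \cite{ALS2} they joined any two points of the Cartan group by a minimizer with at most 14 arcs.

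We ask which sets can appear in the flat part of the sphere on the other free Carnot groups. It turns out that all compact sets do, already in step 3. Our results are as follows.
\begin{itemize}
\item Fix $n$, and take the free Carnot group of step 3 and sufficiently large rank, with the $\ell_\infty$ or $\ell_1$ norm. There is a one-parameter family of parallel $n$-planes whose intersections with the unit sphere are exactly the compact subsets of an $n$-cube. Rational values of the parameter give exactly the effectively closed subsets (Theorem~\ref{th:planes}).
\item With polynomial maps in place of planes, all compact sets appear in every larger step too. The same holds for any polyhedral norm if the rank is large and the step is at least 9. It also holds for any norm that is not strictly convex if the rank is at least 2 and the step is large (Theorem~\ref{th:poly}).
\item Suppose in addition that the norm is rational. Then, on each one of these groups, it is undecidable whether a rational point belongs to the unit ball. It is also undecidable whether a rational point of the sphere is reached by a piecewise analytic minimizer. Among the points that are, the number of arcs needed has no computable bound (Theorem~\ref{th:undec}).
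\end{itemize}
For the $\ell_\infty$ norm and fixed $n$, only finitely many pairs (rank $\ge2$, step $\ge3$) are left out. So a description of the kind found in \cite{ALS1} can exist for at most finitely many free Carnot groups of step at least 3. By Stoll's theorem, step 3 cannot be lowered.

\bigskip

The text is organized as follows. Sec.~2 contains the problem and our assumptions on the norm. In Sec.~3 we attach to each singular trajectory a monotone path in an auxiliary space. In Sec.~4 we prove a lemma on semigroups invariant under dilations.

Sec.~5 is the main step. We choose endpoints that force every minimizer to follow an orbit of a given piecewise linear relation. The scale is halved at each iteration, so an infinite orbit takes finite time. The difficulty is that on a free group the endpoint records all iterated integrals up to the step, and these depend on the whole orbit, which we do not know. We remove this dependence by the lemma of Sec.~4.

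In Sec.~6 we obtain the sections of the sphere, and in Sec.~7 the undecidability results, with a consequence for word metrics. Sec.~8 lists open questions.

\bigskip

Let us mention related work. Sub-Finsler spheres are rectifiable for some low-dimensional structures \cite{BBLDS} and on free Carnot groups of step 2 \cite{LDN}. The sub-Riemannian Martinet sphere is not subanalytic \cite{ABCK}, although it is given by explicit formulas. The closest negative result is due to Lokutsievskiy and Zelikin \cite{LZ}, who found a sub-Finsler Carnot group in which some pairs of points have a unique minimizer, and this minimizer chatters.

Several ideas below come from other subjects. Piecewise linear maps were used to simulate machines in \cite{moore,KCG}, and systems with piecewise constant velocity in \cite{AMP}. Infinitely many steps in finite time were used in \cite{AM}. Forcing a structure by the vanishing of an integral of squares is standard for limits of graphs and words, see \cite{HKP}. Our theorems are similar in spirit to the undecidability and universality theorems for graph limits \cite{HN,CKM}. The first part of the proof of Lemma~\ref{lem:semigroup} is an algebraic form of Krener's argument \cite{krener}.

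\section{Problem statement. Singular trajectories}

Let $L=V_1\oplus\dots\oplus V_s$ be the free nilpotent Lie algebra of step $s$ with generators $X_1,\dots,X_r$, $r\ge2$. Let $M$ be the corresponding simply connected group, identified with $L$ by the exponential map. The dilation $\delta_\tau$ multiplies $V_j$ by $\tau^j$. A point of $M$ is \emph{rational} if it is a rational combination of the $X_i$ and their iterated brackets.

Let $U$ be the unit ball of a norm on $V_1\cong\R^r$. We consider the problem
\begin{equation}\label{sys}
\dot q=u_1X_1+\dots+u_rX_r,\quad u\in U,\qquad q(0)=\Id,\quad q(T)=q_1,\qquad T\to\min.
\end{equation}
Minimizers exist by the theorems of Rashevsky--Chow and Filippov. The minimal time $d(q_1)$ is continuous, and $d(\delta_\tau q)=\tau d(q)$ for $\tau>0$. The unit sphere is $S=\{d=1\}$. A trajectory \emph{has $\nu$ analytic arcs} if its control is real analytic on $(0,T)$ outside $\nu-1$ points. It is \emph{piecewise analytic} if this holds for some $\nu$.

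For an integer $N\ge2$ we use the following three conditions on problem \eqref{sys}.
\begin{itemize}
\item[(A)] $s\ge3$, $r>N$, and $U$ is a polytope with a facet that has a simple vertex, i.e., a vertex lying on exactly $r-1$ edges of this facet.
\item[(B)] $s\ge9$, $r>N$, and $U$ is a polytope.
\item[(C)] $s\ge72N$, and $\partial U$ contains a nondegenerate segment.
\end{itemize}
All simple and all simplicial polytopes are allowed in (A), in particular the $\ell_\infty$ and $\ell_1$ balls. We call the norm \emph{rational} if the vertices of $U$ in (A), (B), or the ends of the segment in (C), are rational.

Let $\lambda$ be a linear form on $V_1$ with $\max_U\lambda=1$. We extend it to a homomorphism $M\to\R$. An admissible control, and its trajectory, are called \emph{singular} for $\lambda$ if $\lambda(u(t))=1$ almost everywhere. For the $\ell_\infty$ norm and $\lambda=\pm u_i$, these controls define the attainable set studied in \cite[Sec.~6]{ALS1}.

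\begin{lemma}\label{lem:sing}
Let $\lambda(q)=1$. Then $d(q)\ge1$, with equality if and only if $q$ is the endpoint of a singular trajectory. In that case the minimizers to $q$ are exactly the singular trajectories ending at $q$.
\end{lemma}
\begin{proof}
Any trajectory ending at $q$ satisfies $1=\int_0^T\lambda(u)\,dt\le T$. Equality means that it is singular.
\end{proof}

Denote by $\I_j$ the linear span of the iterated integrals
$$\int_{0<t_1<\dots<t_j<t}u_{i_1}(t_1)\cdots u_{i_j}(t_j)\,dt_1\cdots dt_j,$$
regarded as functions of the control and of $t$. We use two classical facts \cite{chen,ree}. First, for $j\le s$ each element of $\I_j$ is a polynomial function of $q(t)$. Second, if $f\in\I_i$ and $g\in\I_j$, then $fg$ and $\int_0^t f\,dg$ belong to $\I_{i+j}$.

\section{Monotone paths along singular trajectories}

For a control $w$ on $[0,1]$ and $\tau>0$, put $w^\tau(t)=w(t/\tau)$, $t\in[0,\tau]$. If $w$ has endpoint $g$, then $w^\tau$ has endpoint $\delta_\tau g$.

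\begin{definition}\label{def:real}
Let $\Af$ be a finite alphabet. A \emph{realization of $\Af$ of degree $k\le s/3$} consists of a form $\lambda$ as above and, for each $a\in\Af$, of a function $x_a\in\I_k$ and a piecewise polynomial singular control $w_a$ on $[0,1]$, such that:
\begin{enumerate}
\item all $x_a$ are nondecreasing along every singular trajectory;
\item in any concatenation of controls $w_b^\tau$, a piece $w_a^\tau$ increases $x_a$ by $\tau^k$ and keeps the other $x_b$ constant;
\item the endpoint $g_a$ of $w_a$ is rational.
\end{enumerate}
\end{definition}

Thus each singular trajectory gives a monotone Lipschitz path $x(t)=(x_a(t))\in\R^{\Af}$ with $x(0)=0$. Its \emph{moments} are the integrals
\begin{equation}\label{moments}
\int_0^T P(x)\,dx_a,\qquad P\text{ a polynomial of degree at most }2.
\end{equation}
They belong to $\I_k+\I_{2k}+\I_{3k}$. Since $3k\le s$, \emph{every moment is a polynomial function of the endpoint $q(T)$}.

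\begin{prop}\label{prop:real}
Let the norm be rational, and let one of conditions {\rm(A)--(C)} hold with $N=|\Af|$. Then $\Af$ has a realization. In case {\rm(A)} one can take $k=1$ and constant controls $w_a$.
\end{prop}
\begin{proof}
(A) Let the facet be $U\cap\{\lambda=1\}$. Let $Y_0$ be its simple vertex, and $Y_1,\dots,Y_{r-1}$ the adjacent vertices of the facet. These $r$ vectors form a basis of $V_1$. The coordinates $\mu_1,\dots,\mu_{r-1}$ in this basis are nonnegative on the facet. Identify $\Af$ with $\{1,\dots,N\}$ and put $x_a=\int\mu_a(u)\,dt$, $w_a\equiv Y_a$.

(B) Take a rational point $Y_0$ in the relative interior of a facet $U\cap\{\lambda=1\}$. Take linearly independent rational vectors $Y_a$, $a\in\Af$, such that $Y_0\pm Y_a$ lie in the facet. Choose linear forms with $\mu_a(Y_0)=0$, $\mu_a(Y_a)=1$ and $\mu_a(Y_b)=0$ for $b\ne a$. Put
$$z_a=\int\mu_a(u)\,dt,\qquad x_a=12\int z_a^2\,\lambda(u)\,dt\in\I_3 .$$
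Let $w_a=Y_0+Y_a$ on $[0,\frac12]$ and $w_a=Y_0-Y_a$ on $(\frac12,1]$. Along $w_a^\tau$ we have $z_a=\min(t,\tau-t)$ and $z_b=0$ for $b\ne a$. This is a realization of degree 3.

(C) Let the segment be $[Y_0-Y_1,Y_0+Y_1]$, and let $\lambda$ support $U$ at $Y_0$. Then $\lambda(Y_1)=0$. Choose a form $\mu$ with $\mu(Y_0)=0$, $\mu(Y_1)=1$, and define $z_j\in\I_j$ by
$$\dot z_1=\mu(u),\qquad \dot z_2=z_1\lambda(u),\qquad \dot z_3=z_2\lambda(u).$$
Take distinct rational numbers $c_a\in(0,\frac19]$. With $h=t(1-t)$, put $\varphi_a=c_ah^3$ and $w_a=Y_0+\varphi_a'''Y_1$. We have
$$\varphi_a'=3c_ah^2(1-2t),\qquad \varphi_a''=6c_ah(1-5h),\qquad \varphi_a'''=6c_a(1-2t)(1-10h).$$
So $|\varphi_a'''|\le1$, and $w_a$ is singular. Along $w_a$ the vector $(z_1,z_2,z_3)=(\varphi_a'',\varphi_a',\varphi_a)$ starts and ends at zero. Since $(1-2t)^2=1-4h$, we get $5z_2^2-6z_1z_3=9c_a^2h^4$. Therefore the function
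$$f_b=(5z_2^2-6z_1z_3)^3-729\,c_b^2z_3^4\in\I_{12}$$
equals $729(c_a^2-c_b^2)z_3^4$ along $w_a$, and by homogeneity along each $w_a^\tau$. It vanishes there identically if and only if $b=a$. Put
$$x_a=\gamma_a\int\prod_{b\ne a}f_b^2\;\lambda(u)\,dt,$$
where $\gamma_a>0$ is chosen so that $w_a$ increases $x_a$ by 1. This is a realization of degree $k=24(N-1)+1\le s/3$.
\end{proof}

\begin{remark}
In each case the vectors $Y$ are linearly independent. If the norm is not rational, we choose real vectors $Y$ in the same way, extend them to a basis of $V_1$, and define rational points by this basis. Then all constructions below remain valid, and only rationality with respect to $X_1,\dots,X_r$ is lost.
\end{remark}

\section{Homogeneous semigroups}

The following lemma allows us to prolong a bounded family of trajectories to one common rational endpoint.

\begin{lemma}\label{lem:semigroup}
Let $\Sigma\subset M$ be a nonempty semigroup invariant under all $\delta_\tau$, $\tau>0$. Suppose that the rational points of $\Sigma$ are dense in $\Sigma$. Then for any bounded set $C\subset\Sigma$ there is a rational point $c\in\Sigma$ such that $C^{-1}c\subset\Sigma$.
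\end{lemma}
\begin{proof}
For $h_1,\dots,h_j\in\Sigma$ consider the polynomial map
$$\Phi(\tau_1,\dots,\tau_j)=\delta_{\tau_1}h_1\cdots\delta_{\tau_j}h_j .$$
It maps the open positive orthant into $\Sigma$. Let $Z_\Phi$ be the Zariski closure of the image of this orthant. It is irreducible, it contains $\Phi(0)=\Id$, and its dimension is the maximal rank of $\Phi$.

Choose $\Phi$ for which this dimension is largest, and put $Z=Z_\Phi$. For any map $\Psi$ of the same kind, form the product $\Phi\Psi$ in independent variables. The irreducible set $Z_{\Phi\Psi}$ contains $Z\cdot Z_\Psi\supset Z\cup Z_\Psi$, so it equals $Z$. Hence $\Sigma\subset Z$ and $Z\cdot Z\subset Z$.

If $g\in Z$, then $Z$ contains all positive powers of $g$. Being algebraic, it contains the whole one-parameter subgroup through $g$. So $Z$ is a closed subgroup of $M$, and in particular a submanifold. At some point of the positive orthant, $\Phi$ is a submersion into $Z$. Thus $\Sigma$ contains a nonempty open subset $O$ of $Z$.

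Choose a rational point $g_0\in O$. The sets $\delta_{1/i}C\subset Z$ shrink to $\Id$ as $i\to\infty$. Hence $(\delta_{1/i}C)^{-1}g_0\subset O$ for a large integer $i$, and we can take $c=\delta_ig_0$.
\end{proof}

\section{Piecewise linear dynamics on the sphere}

Let $Q=[0,1]^m$. Let $R=P_1\cup\dots\cup P_J\subset Q\times Q$ be a finite union of convex polytopes with rational vertices. Let $E\subset Q$ be a convex polytope with rational vertices and nonempty interior. An \emph{orbit} of a point $p$ is a finite or infinite sequence $p=p_0,p_1,\dots$ in $Q$ with $(p_i,p_{i+1})\in R$. We say that $p$ \emph{exits in $i$ steps} if it has an orbit with $p_i\in E$. For $\eta\in\R^m$ we write $\eta^k=(\eta_1^k,\dots,\eta_m^k)$.

\begin{theorem}\label{th:sim}
There is a number $N=N(R,E)$ such that, under any of conditions {\rm(A)--(C)}, one can find an integer $k\ge1$ and a polynomial map $q\colon\R^m\to M$ with $d\circ q\ge1$ and with the following properties.
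\begin{itemize}
\item[$(a)$] If $\eta\in Q$ and $\eta^k$ exits, then $q(\eta)\in S$, and $q(\eta)$ is reached by a minimizer with piecewise polynomial control.
\item[$(b)$] If $\eta\in\R^m$ and $q(\eta)\in S$, then $\eta^k$ exits or has an infinite orbit. If, moreover, some minimizer to $q(\eta)$ has $\nu$ analytic arcs, then $\eta^k$ exits in fewer than $\nu$ steps.
\item[$(c)$] If the norm is rational, then $q$ has rational coefficients.
\item[$(d)$] In case {\rm(A)} we have $k=1$. If also $s=3$, then $q$ is affine and injective, and its image is parallel to the center $V_3$.
\end{itemize}
\end{theorem}

The proof takes the rest of this section.

\subsection{Legal paths}

Put $P_0=E\times\{0\}$. Consider the directed graph with vertices $H,H',0,1,\dots,J$ and edges
$$H\to j,\qquad j\to H'\qquad(j=0,\dots,J),\qquad H'\to H .$$
Any two vertices are joined by at most one edge. To each vertex $\alpha$ we attach a copy of $\R^{m+1}$ with basis $e_0,\dots,e_m$, called the \emph{register} $\alpha$. For a vector $y$ in the direct sum of the registers, $y_\alpha$ is its component in register $\alpha$. We write $[z]_\alpha$ for the vector with component $z$ in register $\alpha$ and zero in the others. For $p\in\R^m$ put $\hat p=(1,p)\in\R^{m+1}$.

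The alphabet $\Af$ consists of the following letters $a$, each with a vector $v_a$.
\begin{enumerate}
\item The edge $H\to j$ has one letter for each vertex $(p,p')$ of $P_j$, with $v_a=-[\hat p]_H+\frac12[\hat p']_j$.
\item Each other edge $\alpha\to\beta$ has $m+1$ letters, with $v_a=-[e_i]_\alpha+[e_i]_\beta$.
\item The vertex $0$ has $2(m+1)$ letters, with $v_a=\pm[e_i]_0$.
\item There are three \emph{marks} $A,B,F$, with $v_a=0$.
\end{enumerate}
We put $N=|\Af|$ and fix a realization of $\Af$ given by Proposition~\ref{prop:real} and the remark after it. Let $k$ be its degree.

To a point $x\in\R^\Af$ we associate the vector $y=\sum_ax_av_a$. A letter of an edge is \emph{enabled} at $x$ if $x_A=x_B$ and all registers other than the two ends of this edge vanish. A letter of the vertex $0$ is enabled if $x_A=x_B$ and all registers other than $0$ vanish. Marks are always enabled.

Thus each letter $a$ is enabled on a rational linear subspace of $\R^\Af$. Let $\Pi_a\ge0$ be a quadratic form that vanishes exactly on this subspace. A monotone Lipschitz path $x(t)$ is called \emph{legal} if
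\begin{equation}\label{legal}
\sum_{a\in\Af}\int_0^T\Pi_a(x)\,dx_a=0 .
\end{equation}
Equivalently, for almost every $t$, each letter with $\dot x_a(t)>0$ is enabled at $x(t)$.

\begin{lemma}\label{lem:step}
Let $x$ be a legal path with $y(T)=0$. Suppose that $y(t_0)=[z]_\alpha$, where $\alpha\ne0$ and $z$ has a positive coordinate. Then there are an edge $\alpha\to\beta$ and a time $t_1>t_0$ such that on $[t_0,t_1]$ only letters of this edge and marks are used, and $y(t_1)=[z']_\beta$ for some $z'$.
\end{lemma}
\begin{proof}
Let $t_1$ be the first time after $t_0$ at which $y_\alpha=0$. On $[t_0,t_1)$ only marks and letters of edges incident to $\alpha$ can be enabled.

Let $\beta$ be a neighbour of $\alpha$. On this interval $y_\beta$ is changed only by letters of the unique edge between $\alpha$ and $\beta$. Their components in register $\beta$ are nonzero vectors, either all nonnegative or all nonpositive. So once this edge has been used, $y_\beta$ stays nonzero until $t_1$.

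Suppose that two edges are used, leading to neighbours $\beta$ and $\beta'$. Let $\theta\le\theta'$ be the last times in $[t_0,t_1)$ at which $y_\beta$ and $y_{\beta'}$ vanish, respectively. The second edge is used on a subset of $(\theta',t_1)$ of positive measure. There $y_\beta\ne0$, so its letters are not enabled, a contradiction.

Hence exactly one edge is used. An edge entering $\alpha$ cannot decrease the positive coordinate of $z$, so this edge leaves $\alpha$.
\end{proof}

For an edge of the second type the lemma gives $z'=z$. For the edge $H\to j$, the pair $(z,2z')$ is a nonnegative combination of the pairs $(\hat p,\hat p')$ given by the vertices of $P_j$. Thus
\begin{equation}\label{onestep}
z=\sigma\hat p,\ \ \sigma>0\qquad\Longrightarrow\qquad z'=\frac\sigma2\,\hat p'\ \text{ for some $p'$ with }(p,p')\in P_j .
\end{equation}

\begin{lemma}\label{lem:sound}
Let $p\in\R^m$, and let a legal path starting at $0$ satisfy
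\begin{gather}
y(T)=0,\qquad x_F(T)=1,\label{ends}\\
\int_0^T(1-x_F)\,dx_A=1,\qquad \int_0^T(1-x_F)\,x_B\,dx_A=0,\qquad \int_0^T(1-x_F)\,y\,dx_A=[\hat p]_H .\label{marks}
\end{gather}
Then $p$ exits or has an infinite orbit. If the path is analytic on $(0,T)$ outside $\nu-1$ points, then $p$ exits in fewer than $\nu$ steps.
\end{lemma}
\begin{proof}
Since $0\le x_F\le1$, the measure $(1-x_F)\,dx_A$ is a probability measure on $[0,T]$. It gives no mass to the set $\{x_A=0\}$. By the second equality in \eqref{marks}, it is therefore concentrated on the set $\{t: x_A(t)>0=x_B(t)\}$. By monotonicity this set is an interval. Only marks are enabled on it, so $y$ is constant there. By the third equality, this constant is $[\hat p]_H$.

Starting from this interval, we apply Lemma~\ref{lem:step} repeatedly. Suppose that we have arrived at $y=[2^{-i}\hat p_i]_H$, where $p_0=p$. If the next edge is $H\to0$, then $p_i\in E$ by \eqref{onestep}, and we stop. Otherwise the path makes a round $H\to j\to H'\to H$ with $j\ge1$. It arrives at $y=[2^{-i-1}\hat p_{i+1}]_H$ with $(p_i,p_{i+1})\in R$. This proves the first claim.

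The component $y_H$ is nonzero at the start of a round, and it vanishes identically while the edge $j\to H'$ is passed. So the interior of each round contains a point where the path is not analytic. This proves the second claim.
\end{proof}

\subsection{Cycles}

A \emph{word} is a finite sequence of letters $a$, each taken with an \emph{amount} $\theta\ge0$. Letters with zero amount may be omitted. A word defines a singular control, namely the concatenation of the controls $w_a^\tau$ with $\tau=\theta^{1/k}$. Its path $x$ runs along the broken line whose successive edges increase $x_a$ by $\theta$. Its endpoint in $M$ is the product of the points $\delta_\tau g_a$. We denote a word and its endpoint by the same symbol.

A \emph{cycle} is a word without the mark $F$ whose path is legal and ends with $y=0$, $x_A=x_B$. Let $\Sigma_1\subset M$ be the set of endpoints of all cycles, and $\Sigma_0\subset\Sigma_1$ the set of endpoints of cycles without marks.

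\begin{lemma}\label{lem:cycles}
The sets $\Sigma_0$ and $\Sigma_1$ satisfy the assumptions of Lemma~\ref{lem:semigroup}.
\end{lemma}
\begin{proof}
Whether a letter is enabled depends only on $y$ and $x_A-x_B$, and it does not change when $x$ is multiplied by a positive number. So both sets are semigroups invariant under dilations.

Take a cycle with positive amounts and fix its sequence of letters. A segment lies in a linear subspace if and only if both its ends do. So the property of being a cycle is a system of linear equations on the amounts, with rational coefficients. Hence we can approximate the given cycle by one with rational amounts.

By the Hilbert--Waring theorem \cite{hilbert}, every nonnegative integer is a sum of $l=l(k)$ $k$-th powers of nonnegative integers. The same then holds for nonnegative rational numbers. So a rational amount $\theta>0$ can be written as $\tau_0^k+\tau_1^k+\dots+\tau_l^k$ with rational $\tau_i\ge0$, where $\tau_0$ is arbitrarily close to $\theta^{1/k}$ and the other $\tau_i$ are arbitrarily small. We split each letter of the cycle accordingly. The broken line does not change. The endpoint becomes rational and moves arbitrarily little.
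\end{proof}

\subsection{Proof of Theorem \ref{th:sim}}

Let $\eta\in Q$ and $p=\eta^k$. Let $\ell(\eta)$ be the word that writes $\hat p$ into register $0$ coordinate by coordinate, then moves it to $H'$, and then to $H$. Its path is legal and ends with $y=[\hat p]_H$. Its endpoint is a product of $3(m+1)$ factors $\delta_{\eta_i}g_a$, where $\eta_0=1$. So $\ell$ extends to a polynomial map $\R^m\to M$ with rational coefficients.

Suppose that $p$ exits along an orbit $p_0,\dots,p_i\in E$. We continue $\ell(\eta)$ by a word $\rho$ that follows this orbit. At the state $y=[\sigma\hat p_l]_H$, where $\sigma=2^{-l}$ and $l<i$, write $(p_l,p_{l+1})$ as a convex combination of the vertices of some $P_j$. Use the letters of the edge $H\to j$, with amounts equal to $\sigma$ times the weights. Then move the content of register $j$ to $H'$ and to $H$. For $l=i$, use the edge $H\to0$ in the same way, and empty register $0$.

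The word $\ell(\eta)\rho$ is a cycle without marks. Its $l$-th round has at most $N$ letters, with amounts at most $2^{-l}$. So its duration is at most $N+N\sum_{l\ge0}2^{-l/k}$, independently of $\eta$ and of the orbit. Hence the endpoints of all these cycles form a bounded subset of $\Sigma_0$. By Lemmas~\ref{lem:semigroup} and~\ref{lem:cycles}, there is one rational point $c_0$ such that for each of them
$$\omega_0:=(\ell(\eta)\rho)^{-1}c_0\in\Sigma_0 .$$

Define a polynomial map $g\colon\R^m\to M$ by
\begin{equation}\label{g}
g(\eta)=\ell(\eta)\,g_Ag_B\,\ell(\eta)^{-1}c_0 .
\end{equation}
If $\eta\in Q$ and $p$ exits, then $g(\eta)=\ell(\eta)\,g_Ag_B\,\rho\,\omega_0\in\Sigma_1$. The set $g(Q)$ is bounded. So there is one rational point $c_1\in\Sigma_1$ such that, for all these $\eta$,
$$\omega_1:=g(\eta)^{-1}c_1\in\Sigma_1 .$$
Finally, put
\begin{equation}\label{q}
\tilde q(\eta)=g(\eta)\,g_F\,g(\eta)^{-1}c_1,\qquad T=1+\lambda(c_1),\qquad q(\eta)=\delta_{1/T}\,\tilde q(\eta).
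\end{equation}
These formulas do not involve the orbit. Since $\lambda$ is a homomorphism, $\lambda\circ q\equiv1$. Thus $d\circ q\ge1$ by Lemma~\ref{lem:sing}.

\medskip
$(a)$ Let $\eta\in Q$, and let $p$ exit. Represent $\omega_0$ by a cycle without marks and $\omega_1$ by a cycle. Then $\tilde q(\eta)$ is the endpoint of the word
\begin{equation}\label{word}
\ell(\eta)\;A\;B\;\rho\;\omega_0\;F\;\omega_1,
\end{equation}
where the three displayed marks have amount 1. Its control is singular and piecewise polynomial. It remains to apply the dilation $\delta_{1/T}$ and Lemma~\ref{lem:sing}.

\medskip
$(b)$ The path of the word \eqref{word} is legal and satisfies \eqref{ends}. Before $F$, the mark $A$ occurs only once, at a moment when $x_B=0$ and $y=[\hat p]_H$. After $F$ we have $x_F=1$. So \eqref{marks} holds too.

The left-hand sides of \eqref{legal}, \eqref{ends} and \eqref{marks} are linear combinations of moments \eqref{moments}. Hence they are given by polynomials in the endpoint. Substituting $\tilde q(\eta)$ for the endpoint and $\eta^k$ for $p$, we obtain polynomial equations in $\eta$. We have just seen that they hold on the set $\{\eta\in Q:\eta^k\in E\}$, which has nonempty interior. Therefore they hold for all $\eta\in\R^m$.

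Now let $q(\eta)\in S$. By Lemma~\ref{lem:sing}, any minimizer to $q(\eta)$ dilates to a singular trajectory ending at $\tilde q(\eta)$. Its path $x$ is monotone. By the previous paragraph, it satisfies \eqref{legal}, \eqref{ends} and \eqref{marks} with $p=\eta^k$. The path is analytic wherever the control is. So $(b)$ follows from Lemma~\ref{lem:sound}.

\medskip
$(c)$ The map $\tilde q$ has rational coefficients. Let a bar denote the projection of $M$ to $V_1$. The rational vector $\bar c_1$ lies in the span of the rational vectors $\bar g_a$, and $\lambda(\bar g_a)=1$. Hence $T$ is rational.

\medskip
$(d)$ Let $k=1$ and $s=3$. The vector $\bar\ell(\eta)$ is an affine function of $\eta$. By \eqref{g} and the Campbell--Hausdorff formula,
$$\log g(\eta)\equiv\mathrm{const}+[\bar\ell(\eta),\bar g_A+\bar g_B]\pmod{V_3}.$$
Conjugation by $g(\eta)$ does not depend on its component in $V_3$. So \eqref{q} gives
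$$\log\tilde q(\eta)=\mathrm{const}+\big[[\bar\ell(\eta),\bar g_A+\bar g_B],\bar g_F\big].$$
Thus $q$ is affine, and its linear part takes values in $V_3$. It is injective because the last equality in \eqref{marks} expresses $p=\eta$ through the endpoint. \qed

\section{Sections of the sphere}

\subsection{A universal relation}

Fix $n\ge1$. We use counter machines that read binary digits of $n+1$ numbers $\xi_1,\dots,\xi_n,\zeta\in[0,1]$. Such a machine has finitely many counters, initially zero, and instructions numbered $0,\dots,I$, with $I\ge1$. It starts at instruction $0$. An instruction does one of the following:
\begin{itemize}
\item it increases a counter by 1 and passes to a given instruction;
\item it branches according to whether a counter is zero, and decreases the counter by 1 if it is not;
\item it reads the next digit of one of the numbers and branches according to this digit;
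\item it accepts, or it rejects.
\end{itemize}
Counter machines simulate Turing machines \cite{minsky}. So we can fix one counter machine $\mathcal U$ that works as follows. It reads an initial block $1^e0$ of digits of $\zeta$. Then it simulates the Turing program number $e$, which may read further digits of all $n+1$ numbers, and may accept, reject or run forever.

We encode a state of $\mathcal U$ by a point of a cube $Q=[0,1]^m$. The first $n+1$ coordinates hold the unread parts of the numbers. A counter with value $i$ is stored as $\kappa=1-2^{-i}$, and the instruction number $i$ as $i/I$. There is one more coordinate $\varepsilon$, and we put $E=\{p\in Q:\varepsilon\ge\frac12\}$.

Each branch of an instruction of the first three kinds defines a polytope of pairs $(p,p')\in Q\times Q$. On it the old and new instruction numbers are prescribed, $\varepsilon'=2\varepsilon$, and the coordinate concerned obeys the appropriate rule:
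$$\kappa'=\frac{1+\kappa}2;\qquad \kappa'=\kappa=0\ \text{ or }\ \kappa'=2\kappa-1;\qquad \xi'=2\xi\ \text{ or }\ \xi'=2\xi-1 .$$
The other coordinates are unchanged. An accepting instruction defines the polytope on which $\varepsilon'=1$ and nothing else changes. A rejecting instruction defines no polytope. Let $R$ be the union of these polytopes.

Up to the first visit to $E$, the orbits of the point $p(\xi,\zeta)=(\xi,\zeta,0,\dots,0)$ are exactly the runs of $\mathcal U$ on binary expansions of $\xi$ and $\zeta$. For a dyadic number, either expansion may be read. The point exits if and only if some run accepts.

Let $N(n)$ be the number $N(R,E)$ of Theorem~\ref{th:sim}. Assume one of conditions (A)--(C) with $N=N(n)$, take $k$ and $q$ from that theorem, and write $q(\xi,\zeta)=q(\xi,\zeta,0,\dots,0)$. For $\zeta\in[0,1]$ put
$$K_\zeta=\{\xi\in[0,1]^n:\ \text{some run of $\mathcal U$ on $(\xi,\zeta)$ accepts or never stops}\}.$$

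\begin{lemma}\label{lem:iff}
For $(\xi,\zeta)\in[0,1]^{n+1}$ we have $q(\xi,\zeta)\in S$ if and only if $\xi^k\in K_{\zeta^k}$.
\end{lemma}
\begin{proof}
Necessity is Theorem~\ref{th:sim}$(b)$. If some run accepts, we apply Theorem~\ref{th:sim}$(a)$. If some run never stops, replace $\varepsilon=0$ in the initial point by $\varepsilon=2^{-i}$. Following the same run, the new point exits in $i-1$ steps. By Theorem~\ref{th:sim}$(a)$, the point $q(\xi,\zeta)$ is therefore a limit of points of $S$, and $S$ is closed.
\end{proof}

A set $K\subset[0,1]^n$ is called \emph{effectively closed} if $\R^n\setminus K$ is the union of a computable sequence of open balls with rational centers and radii.

\begin{lemma}\label{lem:all}
Every compact set $K\subset[0,1]^n$ equals $K_\zeta$ for some $\zeta\in[0,1]$. The sets $K_\zeta$ with rational $\zeta$ are exactly the effectively closed subsets of $[0,1]^n$.
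\end{lemma}
\begin{proof}
Consider a program that, at stage $j=1,2,\dots$, reads the $j$-th digits of $\xi_1,\dots,\xi_n$. It thereby obtains a closed dyadic cube $D_j\ni\xi$ with side $2^{-j}$.

Let $K$ be compact. Enumerate all dyadic cubes in $[0,1]^n$ computably. After the block $1^e0$, let the digits of $\zeta$ record, by the pairs $01$ and $10$, which of these cubes meet $K$. Such a number $\zeta$ has a unique binary expansion. The program looks up $D_j$ in this list and rejects if $D_j\cap K=\emptyset$. For $\xi\in K$ it never stops, and for $\xi\notin K$ every run rejects. So $K_\zeta=K$.

If $K$ is effectively closed, let the program reject when $D_j$ is contained in one of the first $j$ balls. It needs no further digits of $\zeta$. So we can take any rational $\zeta$ in the interior of the dyadic interval with initial digits $1^e0$.

Conversely, let $\zeta$ be rational. Let $K_{\zeta,j}$ be the set of $\xi$ for which $p(\xi,\zeta)$ has an orbit with $j$ steps or exits in at most $j$ steps. This is a finite union of rational polytopes, computable from $j$. By compactness of $R$, a point with arbitrarily long orbits has an infinite orbit. Hence $K_\zeta=\bigcap_jK_{\zeta,j}$, and this set is effectively closed.
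\end{proof}

\subsection{Universality}

\begin{theorem}\label{th:planes}
Let $M$ be the free Carnot group of step $3$ and rank $r>N(n)$. Let the norm be $\ell_\infty$, $\ell_1$, or any rational norm allowed in {\rm(A)}. Then there is an injective affine map $q\colon\R^n\times\R\to M$, with rational coefficients and with image parallel to the center, such that the sections
$$\{\xi\in\R^n:\ q(\xi,\zeta)\in S\},\qquad\zeta\in[0,1],$$
are exactly the compact subsets of $[0,1]^n$. The sections with rational $\zeta$ are exactly the effectively closed subsets of $[0,1]^n$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:sim}$(c),(d)$, we have $k=1$ and the map $q$ has the stated form. Each section is closed, and by Theorem~\ref{th:sim}$(b)$ it lies in $[0,1]^n$. By Lemma~\ref{lem:iff} it equals $K_\zeta$. Now apply Lemma~\ref{lem:all}.
\end{proof}

\begin{theorem}\label{th:poly}
Let one of conditions {\rm(A)--(C)} hold with $N=N(n)$. Then there is a polynomial map $q\colon\R^n\times\R\to M$ such that the sets
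$$\{\xi\in[0,1]^n:\ q(\xi,\zeta)\in S\},\qquad\zeta\in[0,1],$$
are exactly the compact subsets of $[0,1]^n$.
\end{theorem}
\begin{proof}
This follows from Lemmas~\ref{lem:iff} and~\ref{lem:all}, since the coordinatewise $k$-th power is a homeomorphism of the cube.
\end{proof}

In both theorems $\lambda\circ q\equiv1$. So all these sets lie in the part $S\cap\{\lambda=1\}$ of the sphere, which is filled by singular trajectories.

\begin{corollary}
Let one of conditions {\rm(A)--(C)} hold with $N=N(1)$. Then neither $S$ nor $S\cap\{\lambda=1\}$ is definable in any o-minimal expansion of the real field. In particular, these sets are not semi-algebraic or subanalytic.
\end{corollary}
\begin{proof}
The infinite set $\{0\}\cup\{1/j:j\ge1\}$, which contains no interval, is the preimage of either of them under a polynomial map $[0,1]\to M$.
\end{proof}

\section{Undecidability}

\begin{theorem}\label{th:undec}
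Fix a free Carnot group and a rational norm satisfying one of conditions {\rm(A)--(C)} with $N=N(1)$. Then:
\begin{itemize}
\item[$(a)$] no algorithm decides, for a rational point $q_1\in M$, whether $d(q_1)\le1$;
\item[$(b)$] no algorithm decides, for a rational point $q_1$ known to lie on $S$, whether $q_1$ is reached by a piecewise analytic minimizer;
\item[$(c)$] there is no computable integer-valued function $\nu$ on the rational points of $M$ such that each rational $q_1\in S$ reached by a piecewise analytic minimizer is reached by one with at most $\nu(q_1)$ arcs.
\end{itemize}
For the $\ell_\infty$ norm these statements hold for all but finitely many pairs $(r,s)$ with $r\ge2$, $s\ge3$.
\end{theorem}
\begin{proof}
Take $n=1$. Given a program number $e$, we can compute a rational $\zeta_e\in[0,1]$ such that $\zeta_e^k$ lies in the interior of the dyadic interval with initial digits $1^e0$. Then $q_e=q(0,\zeta_e)$ is a rational point computable from $e$, and $d(q_e)\ge1$. Let $\mathcal T$ be an arbitrary Turing machine with empty input.

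$(a)$ Let the program $e$ simulate $\mathcal T$ and reject when $\mathcal T$ halts. By Lemma~\ref{lem:iff}, $d(q_e)\le1$ if and only if $\mathcal T$ does not halt.

$(b)$ Let the program $e$ simulate $\mathcal T$ and accept when $\mathcal T$ halts. By Lemma~\ref{lem:iff}, $q_e\in S$ in either case. By Theorem~\ref{th:sim}$(a),(b)$, the point $q_e$ is reached by a piecewise analytic minimizer if and only if $\mathcal T$ halts.

$(c)$ Suppose that $\nu$ exists, and take $e$ as in $(b)$. If $\mathcal T$ halts, then by Theorem~\ref{th:sim}$(b)$ the machine $\mathcal U$ accepts in fewer than $\nu(q_e)$ steps. Running it for this number of steps would solve the halting problem.

Finally, the $\ell_\infty$ norm satisfies (A) or (C) unless $r\le N$ and $s<72N$.
\end{proof}

Statement $(a)$ can be expressed in terms of discrete groups. Let $\Gamma$ be the free nilpotent group of step $s$ with free generators $\gamma_1,\dots,\gamma_r$, $r\ge2$. Let $|\cdot|$ be the word length for a finite symmetric generating set.

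\begin{corollary}
Suppose that $s\ge3$, $r>N(1)$, and the generating set is $\{\gamma_i^{\pm1}\}$; or that $s\ge72N(1)$ and the generating set is arbitrary. Then no algorithm decides, for a group word $w$ and an integer $l$, whether
$$\lim_{j\to\infty}\frac{|w(\gamma_1^j,\dots,\gamma_r^j)|}{j}\le l .$$
\end{corollary}
\begin{proof}
Embed $\Gamma$ in $M$ by $\gamma_i=\exp X_i$. Then $w(\gamma_1^j,\dots,\gamma_r^j)=\delta_jw$. Let $U$ be the convex hull of the projection of the generating set to $V_1$. This is a rational polytope satisfying (A) or (C). By Pansu's theorem \cite{pansu}, $|\gamma|/d(\gamma)\to1$ as $\gamma\to\infty$ in $\Gamma$. So the limit in the statement equals $d(w)$.

The set $\log\Gamma$ contains a full lattice of rational vectors. Hence for any rational point $q_1$ there are $l\ge1$ and $w$ with $\delta_lq_1=w$, and they can be found by enumeration. Since $d(w)\le l$ is equivalent to $d(q_1)\le1$, Theorem~\ref{th:undec}$(a)$ applies.
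\end{proof}

\section{Conclusion}

For the $\ell_\infty$ norm in step 3, the attainable set of singular trajectories is semi-algebraic in rank 2 and universal in large rank. Our threshold $N(n)$ comes from a universal machine, and we have not tried to make it small. The sections constructed here have positive codimension in the sphere, so they give no information on its rectifiability or on the volume of the ball. We leave the following questions open.
\begin{itemize}
\item What is the least rank in step 3, and the least step in rank 2, for which the $\ell_\infty$ distance is undecidable?
\item Does Theorem~\ref{th:planes} hold for every rational polyhedral norm in large rank, without the assumption on a simple vertex?
\item In step 3, is there an algorithm that decides whether a given bang-bang trajectory with rational switching times is optimal for the $\ell_\infty$ norm?
\end{itemize}

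\end{document}
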